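# A short proof of the subdifferential characterization of Motzkin decomposable functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez-Legaz and Thibault characterized, by means of subdifferentials, the proper lower semicontinuous convex functions on $\mathbb{R}^n$ that are Motzkin decomposable. We prove their theorem directly, with one separation and one passage to the limit, and without using any earlier result on Motzkin decomposable sets. The proof also shows that their condition on the closure of the domain follows from their other conditions.

**Keywords:** Motzkin decomposition, subdifferential, separation, recession cone.

## 1 Introduction

By a theorem of Motzkin [5], every polyhedron is the sum of a polytope and a polyhedral cone. Goberna, González, Martínez-Legaz and Todorov [1] studied the wider class of sums of a compact convex set and a closed convex cone, which they called *Motzkin decomposable* sets. Functions with such an epigraph are studied in [1, 2], and Martínez-Legaz and Thibault [4, Theorem 3] characterized them through their subdifferentials.

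In [4], both implications are reduced to a criterion for sets, [1, Proposition 16]. The reduction uses the support function of the epigraph, treats vertical and nonvertical hyperplanes separately, and relies on the polarity between barrier cones and recession cones. The closest later work known to us is that of Martínez-Legaz and Pintea [3, Proposition 11]. They give a short proof of a normal cone version of the criterion for sets, using the same polarity, the bipolar theorem and the calculus of support functions.

The purpose of this note is to prove the theorem of [4] without these tools. Necessity is obtained by projecting the decomposition of the epigraph $E$. For sufficiency, take a point $z\in E$ and the candidate compact component $C$. We reflect $C$ through $z$ and dilate it, and we observe that the resulting set can never be separated from $E$. Letting the dilation factor tend to infinity produces a point $c\in C$ for which $z-c$ is a recession direction of $E$. Nothing has to be known in advance about the recession cone or its polar.

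Section 2 fixes the notation and records the form of the separation theorem that we need. Section 3 contains the proof, and recovers the criterion for sets as a corollary.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathbb{R}^n$ and $\operatorname{cl}$ for closure. The *recession cone* of a nonempty closed convex set $S$ is the closed convex cone
$$0^+S:=\{d : w+\lambda d\in S \text{ for all } w\in S,\ \lambda\ge 0\}.$$

Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be a proper lower semicontinuous (lsc) convex function. Its *domain* is $\operatorname{dom}f:=\{x: f(x)<+\infty\}$, and its *epigraph* is the nonempty closed convex set $\operatorname{epi}f:=\{(x,\alpha): f(x)\le\alpha\}$. To each $x^*\in\mathbb{R}^n$ we attach the linear function
$$\ell_{x^*}(x,\alpha):=\langle x,x^*\rangle-\alpha$$
on $\mathbb{R}^{n+1}$. The definitions of the *Legendre-Fenchel conjugate* $f^*$ and of the *subdifferential* $\partial f(x)$, for $x\in\operatorname{dom}f$, then read
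$$f^*(x^*)=\sup_{\operatorname{epi}f}\ell_{x^*},\qquad x^*\in\partial f(x)\iff \ell_{x^*}(x,f(x))=f^*(x^*).\tag{1}$$
For $K\subset\operatorname{dom}f$ we put $\partial f(K):=\bigcup_{x\in K}\partial f(x)$. By (1), this set is always contained in $\operatorname{dom}f^*$.

**Definition 1** *A nonempty set is Motzkin decomposable (M-decomposable) if it can be written as $C+P$, with $C$ compact and convex and $P$ a closed convex cone. A proper lsc convex function is M-decomposable if its epigraph is.*

We use two textbook facts. The first is the separation theorem: if a nonempty closed convex set $E$ and a nonempty compact convex set $Q$ are disjoint, then $\sup_E u<\min_Q u$ for some linear function $u$ [6, Corollary 11.4.2]. The second is that $\operatorname{dom}f^*\ne\emptyset$ for every proper lsc convex $f$ [6, Theorem 12.2]. When $E$ is an epigraph, the separating hyperplane can be taken nonvertical. This is the classical tilting argument (compare [6, Theorem 12.1]), which we include for completeness.

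**Lemma 2** *Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be proper, lsc and convex, and let $Q\subset\mathbb{R}^{n+1}$ be a nonempty compact convex set disjoint from $\operatorname{epi}f$. Then $f^*(x^*)<\min_Q\ell_{x^*}$ for some $x^*\in\operatorname{dom}f^*$.*

**Proof.** Choose $u(x,\alpha)=\langle x,y^*\rangle-s\alpha$ with $\sup_{\operatorname{epi}f}u<\min_Q u$. Letting $\alpha\to+\infty$ in $\operatorname{epi}f$ shows that $s\ge0$. Take $y_0^*\in\operatorname{dom}f^*$. Since $\ell_{y_0^*}$ is bounded above on $\operatorname{epi}f$ and bounded on $Q$, the strict inequality persists for $u+\varepsilon\ell_{y_0^*}$ when $\varepsilon>0$ is small. This function equals $(s+\varepsilon)\ell_{x^*}$, where $x^*:=(y^*+\varepsilon y_0^*)/(s+\varepsilon)$. ■

## 3 Characterization of M-decomposable functions

The equivalence of (a) and (b) below is [4, Theorem 3].

**Theorem 3** *For a proper lsc convex function $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$, the following are equivalent:*

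*(a) $f$ is M-decomposable.*

*(b) There is a compact convex set $K\subset\operatorname{dom}f$ such that $f$ is bounded on $K$, $\partial f(K)=\operatorname{dom}f^*$, and*
$$\operatorname{cl}\operatorname{dom}f=K+0^+(\operatorname{cl}\operatorname{dom}f).\tag{2}$$

*(c) There is a compact convex set $K\subset\operatorname{dom}f$ such that $f$ is bounded on $K$ and $\partial f(K)=\operatorname{dom}f^*$.*

**Proof.** Put $E:=\operatorname{epi}f$. The implication (b) ⇒ (c) is trivial.

(a) ⇒ (b). Write $E=C+P$ as in Definition 1, so that $C\subset E$. Let $\pi(x,\alpha):=x$. The set $K:=\pi(C)\subset\operatorname{dom}f$ is compact and convex. On $K$, the function $f$ is bounded below because it is lsc, and bounded above by the largest last coordinate of a point of $C$.

If $x^*\in\operatorname{dom}f^*$, then $\ell_{x^*}$ is bounded above on $C+P$, hence nonpositive on $P$. It therefore attains its supremum over $E$ at a point $(x,\alpha)\in C$. Maximality forces $\alpha=f(x)$, so $x^*\in\partial f(x)$ by (1). Thus $\partial f(K)=\operatorname{dom}f^*$.

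Let $S:=\operatorname{cl}\operatorname{dom}f$. Projecting the inclusion $E+P\subset E$ and taking closures gives $S+\pi(P)\subset S$. So the cone $\pi(P)$ lies in $0^+S$, and
$$\operatorname{dom}f=K+\pi(P)\subset K+0^+S\subset S.$$
As $K$ is compact, $K+0^+S$ is closed, and (2) follows.

(c) ⇒ (a). Choose $b$ with $|f|\le b$ on $K$. The set $C:=E\cap(K\times[-b,b])$ is compact and convex, and contains $(x,f(x))$ for all $x\in K$. By (c) and (1), for each $x^*\in\operatorname{dom}f^*$ the function $\ell_{x^*}$ attains its supremum over $E$ at a point of $C$. In particular, $C\neq\emptyset$.

Fix $z\in E$. We claim that, for every integer $m\ge1$, the compact convex set
$$Q_m:=\{c+m(z-c): c\in C\}$$
meets $E$. Indeed, given $x^*\in\operatorname{dom}f^*$, take $c\in C$ maximizing $\ell_{x^*}$ over $E$. Then $\ell_{x^*}(z-c)\le0$, so
$$\min_{Q_m}\ell_{x^*}\le\ell_{x^*}(c)+m\,\ell_{x^*}(z-c)\le f^*(x^*).$$
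Since $x^*\in\operatorname{dom}f^*$ was arbitrary, Lemma 2 gives the claim.

Choose $c_m\in C$ with $e_m:=c_m+m(z-c_m)\in E$. Along a subsequence, $c_m$ tends to some $\bar c\in C$, and then $e_m/m\to z-\bar c$. Since $E$ is convex and closed, for all $w\in E$ and $\lambda\ge0$ we get, along this subsequence,
$$w+\lambda(z-\bar c)=\lim_m\Big(\big(1-\tfrac{\lambda}{m}\big)w+\tfrac{\lambda}{m}e_m\Big)\in E.$$
Hence $z-\bar c\in0^+E$. This proves $E\subset C+0^+E$, and the reverse inclusion holds because $C\subset E$. ■

The last limit is the usual way of producing a recession direction; see [6, Theorem 8.2].

**Remark 4** Every set $K$ as in (c) itself satisfies (2). Indeed, the proof of (c) ⇒ (a) gives $E=C+0^+E$ with $\pi(C)=K$, and the proof of (a) ⇒ (b) applies to this decomposition.

The criterion for sets on which [4] relies (see [1, Proposition 16] and [3, Proposition 11]) now follows.

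**Corollary 5** *Let $S\subset\mathbb{R}^n$ be a nonempty closed convex set and let $K\subset S$ be compact and convex. Then $S=K+0^+S$ if and only if every linear function that is bounded above on $S$ attains its supremum over $S$ at a point of $K$.*

**Proof.** A linear function bounded above on $S$ is nonpositive on $0^+S$, which gives the "only if" part. Conversely, let $f$ be $0$ on $S$ and $+\infty$ elsewhere. The attainment condition says that $\partial f(K)=\operatorname{dom}f^*$, so Remark 4 yields $S=K+0^+S$. ■

**Remark 6** Unlike (2), the boundedness of $f$ on $K$ cannot be removed from (b). This is shown by a variant of a standard example [6, Section 10]. Let $K:=\{(u,v)\in\mathbb{R}^2: u^4\le v\le1\}$, and define
$$f(u,v):=\sup_{t\in\mathbb{R}}\,(2tu-t^2v)\ \text{ on } K,\qquad f:=+\infty\ \text{ outside } K.$$
This function is proper, lsc and convex. On $K$ we have $f(u,v)=u^2/v$ for $v>0$ and $f(0,0)=0$, so $\operatorname{dom}f=K$ and (2) holds. Each function $f-\langle\cdot,x^*\rangle$ attains its minimum on $K$, whence $\partial f(K)=\mathbb{R}^2=\operatorname{dom}f^*$.

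However, $f(u,u^4)=u^{-2}$ for $0<u\le1$, so $f$ is unbounded on $K$. Since $0^+K=\{0\}$, no set other than $K$ satisfies (2). By Theorem 3, $f$ is not M-decomposable.
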